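# Accelerated Variance Reduction with Class Sampling for Multiclass Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerated variance reduced methods solve $\ell_2$-regularized logistic regression with $n$ examples, $d$ features, $K$ classes and condition number $\kappa$ in time $\tilde O(ndK+dK\sqrt{n\kappa})$. Each of their steps evaluates all $K$ classes. Methods that sample classes have cheap steps, but they are biased or converge sublinearly. We give a method that samples classes and keeps the accelerated linear rate. It runs in time $\tilde O(ndK+\sqrt{ndK(d+K)\kappa})$ on every instance, which improves the condition number term by $\sqrt{\min\{d,K\}}$. For $s$-sparse examples, a variant runs in time $\tilde O(snK(1+S^{2/3})+s\sqrt{nK\kappa})$, where $S$ is the root mean square logit at the optimum.

## 1 Introduction

We study multiclass logistic regression,

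$$\min_{X\in\mathbb R^{d\times K}}F(X)=f(X)+\frac\mu2\|X\|^2,\qquad f(X)=\sum_{i=1}^n\log\sum_{k=1}^K e^{a_i^\top(x_k-x_{y_i})}.\tag{1}$$

Here $x_k$ is the $k$-th column of $X$, and $y_i\in[K]$ is a label. Each example $a_i$ has norm at most $1$ and at most $s$ nonzeros. We write $\kappa=n/\mu$, and call $X$ an $\epsilon$-solution if $F(X)-\min F\le n\epsilon$. A full gradient costs $O(snK)$, which is expensive when either $n$ or $K$ is large.

Variance reduction [1] addresses large $n$. Accelerated SDCA [2] and Katyusha [3] use $\tilde O(n+\sqrt{n\kappa})$ stochastic steps, which is optimal for general finite sums up to logarithms [4]. Every step touches all classes, so the time is $\tilde O(snK+sK\sqrt{n\kappa})$. Doubly stochastic methods [5, 6] also sample a block of variables. Taking classes as blocks does not help directly, because one partial gradient of (1) already depends on all $K$ scores.

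Class sampling addresses large $K$. Sampled softmax [7] gives biased gradients, and the one-vs-each bound [8] changes the objective. Fagan and Iyengar [9] obtain unbiased steps whose cost is independent of $K$, but the convergence is sublinear. Babichev, Ostrovskii and Bach [10] point out that the known variance reduced methods spend at least order $dK$ per step. They achieve $O(d+n+K)$ per step for the $\ell_1$-regularized hinge loss, with an iteration count of order $\epsilon^{-2}$.

Technically, the closest work is by Carmon, Jambulapati, Jin and Sidford [11, 12]. They minimize a *single* softmax by sampling its terms inside small balls. In (1) there are $n$ coupled softmaxes, and the acceleration over examples must be preserved as well.

This leaves open whether class sampling can make a high-accuracy solution of (1) cheaper. We show that it can.

1. We construct an unbiased variance reduced estimator that touches two classes and needs no normalizing constant.
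2. For dense data we obtain time $\tilde O(ndK+\sqrt{ndK(d+K)\kappa})$ on every instance. When $K\le d$, this is $\tilde O(d(nK+\sqrt{nK\kappa}))$.
3. For sparse data we reduce $sK\sqrt{n\kappa}$ to $s\sqrt{nK\kappa}$, at the price of $\tilde O(S^{2/3})$ additional passes.

The estimator requires exact samples from a softmax that changes over time. We apply a vanishing penalty to the momentum sequence, which limits how much the scores move. A sketch can then follow them at small total cost.

## 2 Preliminary

This section fixes the notation and recalls the tools used later.

### 2.1 Notation & Assumptions

We assume $2\le K\le n$, $d\le ns$ and $\epsilon\in(0,1)$, and we count exact real operations, including $\exp$ and $\log$. The notation $\tilde O$ hides polylogarithmic factors in $n,d,K,2+\kappa,1/\epsilon$ and the inverse failure probability. The norm $\|\cdot\|$ is Euclidean or Frobenius, and $x_\pm=\max\{\pm x,0\}$.

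The matrix $A$ has rows $a_i^\top$. The *scores* of example $i$ are $u_i(X)=X^\top a_i$, and its *margins* are $v_{ik}=u_{ik}-u_{iy_i}$. We put $p_i(X)=\mathrm{softmax}(u_i(X))$.

Let $X^*$ minimize $F$, and let $F^*=F(X^*)$ and $\Gamma=\log(2K)$. Since $f\ge0$,

$$\tfrac\mu2\|X^*\|^2\le F^*\le F(0)\le n\Gamma.\tag{2}$$

We define $S^2=\|AX^*\|^2/(nK)$.

For convex $g$, let $D_g(X,Y)=g(X)-g(Y)-\langle\nabla g(Y),X-Y\rangle$. If $g$ is $\beta$-smooth, then $\|\nabla g(X)-\nabla g(Y)\|^2\le2\beta D_g(X,Y)$. The function $f$ is $n$-smooth, and

$$D_f(X,Y)=\sum_i\mathrm{KL}(p_i(Y)\,\|\,p_i(X)).$$

The Hellinger distance $H(p,q)=\|\sqrt p-\sqrt q\|$ satisfies $H^2(p,q)\le\mathrm{KL}(p\|q)$. Pinsker's inequality gives $\|p-q\|^2\le2\,\mathrm{KL}(p\|q)$.

### 2.2 Variance Reduction & Momentum

Our inner loop corrects a snapshot gradient [1]. It pulls the query point toward an anchor [3, 13], and the anchor moves at random times [14]. The penalty is sampled by example and block, as in [5, 6]. Momentum iterates are stored implicitly by the change of variables of Lee and Sidford [15], which Shen et al. [6] combine with doubly stochastic variance reduction.

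The outer loop is a contracting proximal method [16]. Penalties are halved between stages, as in [17].

### 2.3 Sketching

Let $\Pi$ have $r$ rows of independent uniform signs. For an index set $I$, let $z_I$ be $z$ with the entries outside $I$ set to zero. We use two facts about a fixed vector $z$.

* **(S1)** With probability at least $1-2^{-r}$, we have $\|\Pi z\|_\infty\ge\|z\|_\infty$. To see this, condition in each row on all signs except the one multiplying the largest entry.
* **(S2)** With probability at least $1-2e^{-cr}$, we have $\frac12\|z\|\le r^{-1/2}\|\Pi z\|\le2\|z\|$, where $c>0$ is universal [18].

We say that an implementation *costs* $B$ if it can be coupled to an ideal run with the following properties. The ideal run has exactly the law of the stated algorithm and is charged expected time at most $B$. The two runs agree, including their running times, except with a probability that can be made arbitrarily small at logarithmic overhead. Expectations below refer to ideal runs. Section 4.3 converts costs into ordinary running times.

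## 3 Methodology

We first describe the algorithm and then show how to carry out its steps cheaply.

### 3.1 The Algorithm

The following estimator uses the acceptance ratio of a Metropolis swap [19].

**Lemma 1.** *Let $p,q$ be positive distributions on $[K]$. Draw $k\sim p$ and $l\sim q$ independently, and set*

$$\zeta(p,q)=\Big(1-\frac{p_lq_k}{p_kq_l}\Big)_+(e_k-e_l).$$

*Then $\mathbb E\zeta=p-q$ and $\mathbb E\|\zeta\|^2\le8H^2(p,q)$.*

*Proof.* Put $\pi_{kl}=p_kq_l$. Then $\mathbb E\zeta=\sum_{k,l}(\pi_{kl}-\min\{\pi_{kl},\pi_{lk}\})(e_k-e_l)$. The symmetric part cancels, leaving $p-q$.

With $c=\sum_k\sqrt{p_kq_k}=1-H^2/2$,

$$\mathbb E\|\zeta\|^2=2\sum_{\pi_{kl}>\pi_{lk}}\frac{(\pi_{kl}-\pi_{lk})^2}{\pi_{kl}}\le4\sum_{k,l}(\sqrt{\pi_{kl}}-\sqrt{\pi_{lk}})^2=8(1-c^2)\le8H^2.\qquad\square$$

The normalizing constants cancel in the ratio, so it is determined by four scores.

One *epoch* works on a function

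$$\Phi(X)=f(X)+P(X)+\frac\alpha2\|X-C\|^2,\qquad P=\sum_{i,k}P_{ik}.\tag{3}$$

Each $P_{ik}$ is convex and $\beta$-smooth in $X$, and depends only on $u_{ik}$ and $u_{iy_i}$. Put $L=n(1+\beta K)$.

**Algorithm 1: Epoch.** The input is $\Phi$, a point $X_0$, and $\gamma\in(0,\frac12]$.

1. Set $\rho=\min\{\gamma/2,\ \alpha/(1400L)\}$, $m=\lceil4/\rho\rceil$, $G=\nabla\Phi(X_0)$ and $Z_0=X_0$.
2. For $t=0,\dots,m-1$:
   * Set $Y_t=(1-\gamma)X_t+\gamma Z_t$.
   * Draw $i\in[n]$ and $j\in[K]$ uniformly, $b\sim\mathrm{Bernoulli}(\gamma)$, and $\zeta_t=\zeta(p_i(X_t),p_i(X_0))$.
   * Set $\Xi_t=na_i\big[\zeta_t+\frac b\gamma(p_i(Y_t)-p_i(X_t))\big]^\top+nK\big(\nabla P_{ij}(Z_t)-\nabla P_{ij}(X_0)\big)$.
   * Set $Z_{t+1}=(1-\rho)Z_t+\rho\big(X_0-(G+\Xi_t)/\alpha\big)$.
   * With probability $\rho/\gamma$, *move* to $X_{t+1}=(1-\gamma)X_t+\gamma Z_{t+1}$. Otherwise set $X_{t+1}=X_t$.
3. Return $X_m$.

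Note that $4\le m\rho\le4.25$. We write $X^{(0)}=X_0,\dots,X^{(N)}=X_m$ for the successive *anchors*, where $N$ is the number of moves. Thus $\mathbb EN\le4.25/\gamma$. Softmax samples are needed only at anchors.

For $\nu\ge0$, let $\|X\|_\nu^2=\mu\|X\|^2+\nu\|AX\|^2$ and $F_\nu=f+\frac12\|\cdot\|_\nu^2$. In particular, $F_0=F$.

**Algorithm 2: Outer loop.** The input is $W$, $\nu$, and an integer $T\ge2$. Set $\tau=1/T$ and $V=W$. Each round does the following.

1. Set $C=(1-\tau)(W+\tau V)$ and $\Theta(X)=f(X)+\frac{T^2}2\|X-C\|_\nu^2$.
2. Compute an approximate minimizer $W^+$ of $\Theta$, using the epochs specified in Section 4.
3. Set $V\leftarrow W+T(W^+-W)$, and then $W\leftarrow W^+$.

### 3.2 Implementation without Full Matrix Operations

**Proposition 1.** *After $O(snK)$ preprocessing, a step of Algorithm 1 takes expected time $\tilde O(s(1+\gamma K))$, apart from drawing a class from $p_i(X_t)$. Any single score of $X_t$, $Y_t$ or $Z_t$ is available in time $O(s)$.*

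*Proof.* Let $\gamma_t=\gamma$ if step $t$ moves, and $\gamma_t=0$ otherwise. The pair $\Omega_t=\binom{X_t-X_0}{Z_t-X_0}$ obeys

$$\Omega_{t+1}=R_t\Omega_t+c_t(G+\Xi_t),\qquad R_t=\begin{pmatrix}1-\gamma_t&\gamma_t(1-\rho)\\0&1-\rho\end{pmatrix},\quad c_t=-\frac\rho\alpha\binom{\gamma_t}1.$$

Store $\Omega_t=B_t\binom{Q}{Q'}+\phi_tG$, starting from $B_0=I_2$, $\phi_0=0$ and $Q=Q'=0$. Update $B_{t+1}=R_tB_t$ and $\phi_{t+1}=R_t\phi_t+c_t$, and add $B_{t+1}^{-1}c_t\Xi_t$ to $\binom Q{Q'}$.

The matrix $\Xi_t$ has at most $s$ nonzero rows. Unless $b=1$, it has at most four nonzero columns and depends on $O(1)$ scores. The distributions $p_i(X_0)$ are precomputed. $\square$

### 3.3 Sampling for Dense Data

Very negative margins need only be known to relative accuracy. To express this, let $\chi(x)=x$ for $x\ge0$ and $\chi(x)=-\log(1-x)$ for $x<0$. Then

$$\chi'(x)=\frac1{1+x_-}=e^{\min\{\chi(x),0\}}.\tag{4}$$

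Write $v_{ik}^w=v_{ik}(X^{(w)})$ and $\mathcal V=\sum_{w,i,k}|\chi(v^w_{ik})-\chi(v_{ik}^{w-1})|$.

The next structure follows the dyadic heavy-hitter scheme of van den Brand, Lee, Sidford and Song [20].

**Proposition 2.** *The draws of one epoch cost*

$$\tilde O\big(ndK+m(d+K)+\gamma^{-1}(nd+nK+dK)+d\,\mathbb E\mathcal V\big).$$

*Proof.* **Stored margins.** Let $h=\lfloor\log_2m\rfloor+1$ and $\eta=1/(4h(1+\log K))$. For each pair $(i,k)$, store its margin $\hat v_{ik}$ at its last refresh and the weight $g_{ik}=\chi'(\hat v_{ik})$. All pairs are refreshed at $w=0$.

After move $w$, a pair is *flagged* if

$$g_{ik}|v_{ik}^w-v_{ik}^{w-\ell}|\ge\eta$$

for some $\ell\in\{1,2,4,\dots\}$ dividing $w$. We find all flagged pairs and then refresh them.

The time since the last refresh of a pair is a union of at most $2h$ dyadic intervals, none of which flagged it. Hence, after each move has been processed,

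$$|v_{ik}^w-\hat v_{ik}|\le\frac{1+(\hat v_{ik})_-}{2+2\log K}.\tag{5}$$

**Drawing a class.** Drop the indices $i$ and $w$. If $\hat v_k\ge-2\log K$, then (5) gives $|v_k-\hat v_k|\le1$. Otherwise $e^{\hat v_k}\le1/K$, and (5) gives $e^{v_k}\le e/K$.

Put $q_k=e^{\hat v_k}+1/K$. In both cases $e^{v_k}\le eq_k$. Since $v_{y_i}=0$, we also have $\sum_kq_k\le(e+2)\sum_ke^{v_k}$.

Propose $k$ proportionally to $q_k$, compute $v_k$, and accept with probability $e^{v_k-1}/q_k$. Repeating until acceptance gives an exact sample in expected time $O(d+K)$.

**Finding flagged pairs.** Take a sign matrix $\Pi\in\{\pm1\}^{r\times n}$ and a balanced binary tree over the examples. For each class $k$ and node $I$, store $\sum_{i\in I}g_{ik}(\Pi e_i)a_i^\top$. Initialization takes time $\tilde O(ndK)$, and a refresh takes time $\tilde O(d)$.

At each move, form and store the new anchor and its $n$ label scores. This takes time $O(dK+nd)$.

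Fix $k$, $w$ and $\ell$, and let $z_i=g_{ik}(v_{ik}^w-v_{ik}^{w-\ell})$. The contribution of the label scores to $\Pi z_I$ can be computed for all nodes, bottom up, in time $O(nr)$. The remaining contribution costs $O(dr)$ for any one node.

Starting at the root, *open* a node if $\|\Pi z_I\|_\infty\ge\eta$, and test the children of every opened node. Every opened leaf is flagged.

The ideal run uses the true flagged sets, so it is independent of $\Pi$. By (S1) and a union bound, a logarithmic $r$ ensures that the search opens every ancestor of every $i$ with $|z_i|\ge\eta$.

**Cost of the search.** An opened node has $\|z_I\|_1\ge\eta$. Each level of the tree therefore has at most $\sum_i\min\{1,|z_i|/\eta\}$ opened nodes.

Let $\mathcal V_i$ be the variation of $\chi(v_{ik})$ over $[w-\ell,w]$. Applying (5) at time $w-1$ gives $g_{ik}\le\frac32\chi'(v_{ik}^{w-1})$.

Suppose $\mathcal V_i\le1$. By (4), $\chi'\ge\chi'(v_{ik}^{w-1})/e$ on the interval between $v_{ik}^{w-\ell}$ and $v_{ik}^w$. Hence $|z_i|\le5\mathcal V_i$. It follows that

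$$\min\{1,|z_i|/\eta\}\le5\mathcal V_i/\eta,$$

and this inequality is trivial when $\mathcal V_i>1$.

For fixed $\ell$, the time intervals do not overlap. Thus $\tilde O(\mathcal V)$ nodes are opened in total, which also bounds the number of refreshes. $\square$

### 3.4 Sampling for Sparse Data

A sum of sparse examples need not be sparse. For sparse data we therefore sketch over classes. As in [12], exact sampling prevents the iterates from depending on the sketch.

**Proposition 3.** *The draws of one epoch cost*

$$\tilde O\Big(snK+sm+\frac s\gamma\,\mathbb E\sum_w\|A(X^{(w)}-X^{(w-1)})\|^2\Big).$$

*Proof.* **The structure.** Take $\Pi\in\{\pm r^{-1/2}\}^{r\times K}$ and a binary tree over the classes with $h=\lceil\log_2K\rceil+1$ levels. Put $\eta=1/(2h)$.

For each node $I$, store $\Pi z_I$ for every row $z$ of the matrices $G,Q,Q'$ in Proposition 1. Initialization takes time $\tilde O(dK)$, and maintenance takes time $\tilde O(1)$ per changed entry. We can then evaluate $\Pi(u_i(X_t)-u_i(X_0))_I$ in time $O(rs)$.

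Each pair $(i,I)$ stores the value of this sketch at its last *reset*, initially zero. To *probe* $(i,I)$, evaluate the sketch. If it differs from the stored value by more than $\eta$ in norm, reset it and probe both children. Resetting a leaf $k$ also stores the exact score $\hat u_{ik}$, which is initially $u_{ik}(X_0)$.

To draw a class for example $i$, first probe the root. Then propose $k$ proportionally to $e^{\hat u_{ik}}$, using a tree of partial sums. Accept with probability $\min\{1,e^{u_{ik}(X_t)-\hat u_{ik}-1}\}$, and repeat until acceptance.

Call step $t$ *good* if both of the following hold:

* The bounds in (S2) hold for all vectors $(u_i(X_{t'})-u_i(X_{t''}))_I$ with $t',t''\le t$.
* At most $\bar N=\tilde O(1/\gamma)$ moves have occurred.

**Exactness.** A child was last probed when its parent was last reset. At a good step, the scores in the child therefore differ by at most $2\eta$ between these two nodes' last resets. The same bound holds at the root between its last reset and the current step.

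Summing along a path gives $|u_{ik}(X_t)-\hat u_{ik}|\le2\eta h=1$. The sample is thus exact, and each proposal is accepted with probability at least $e^{-2}$.

From the first bad step onward, let the ideal run sample directly at no charge. Its samples have the correct conditional law for every $\Pi$, so its iterates are independent of $\Pi$. By (S2), a union bound and a Chernoff bound for $N$, all steps are good with the required probability.

**Cost.** Between consecutive resets of $(i,I)$, the vector $(u_i)_I$ changes by at least $\eta/2$. By Cauchy–Schwarz, its squared increments over this period sum to at least $\eta^2/(4\bar N)$. The nodes at one level are disjoint, so the number of resets is at most

$$\frac{4h\bar N}{\eta^2}\sum_w\|A(X^{(w)}-X^{(w-1)})\|^2.$$

Each step and each reset causes $O(1)$ probes. $\square$

## 4 Convergence Analysis

Both cases rest on two lemmas, whose proofs are in the appendix. For an epoch, let $J$ be the sum, over the steps that move, of the Jensen gaps

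$$J_t=(1-\gamma)P(X_t)+\gamma P(Z_{t+1})-P\big((1-\gamma)X_t+\gamma Z_{t+1}\big)\ge0.$$

**Lemma 2.** *Let $\Delta=\Phi(X_0)-\min\Phi$. In Algorithm 1,*

$$\mathbb E\Phi(X_m)-\min\Phi\le\Delta/8,\qquad\max_t\mathbb E\Phi(X_t)-\min\Phi\le2\Delta,\qquad\mathbb EJ\le3\Delta.$$

For the outer loop, let $X_\nu$ minimize $F_\nu$, and define

$$\Psi=F_\nu(W)-F_\nu(X_\nu)+\tfrac12\|V-X_\nu\|_\nu^2.$$

**Lemma 3.** *In a round of Algorithm 2, put $\bar W=(1-\tau)W+\tau V$, $R=T\|\bar W-\arg\min\Theta\|_\nu$ and $\xi=\Theta(W^+)-\min\Theta$. The next value of $\Psi$ satisfies*

$$\Psi^+\le(1-\tau/2)\Psi-R^2/8+4T\xi.$$

### 4.1 Dense Case

Let $M=\max\{2,\min\{d,K\}\}$. As the penalty we use a multiple of the one-vs-each loss [8],

$$P_0(X)=\sum_i\sum_{k\ne y_i}\log(1+e^{v_{ik}(X)}).$$

Each term is convex and $1$-smooth. Moreover,

$$\sum_{i,k}v_{ik}(X)_+\le P_0(X)\le Kf(X).\tag{6}$$

**Lemma 4.** *Let $P=\beta P_0$ with $0<\beta\le1/K$. Let $\alpha\ge1/M$ and $\gamma=1/M$. An epoch costs*

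$$\tilde O\big(d\,[\,nK\,\mathbb E\log(2+\|X_m\|)+K\Phi(X_0)+\Delta/\beta\,]\big).$$

*Proof.* We have $m=O(nM)$, $M(d+K)=O(dK)$ and $M\le n$. Propositions 1 and 2 therefore give cost $\tilde O(ndK+d\,\mathbb E\mathcal V)$. It remains to bound $\mathbb E\mathcal V$.

Write the moves as $X^{(w+1)}=(1-\gamma)X^{(w)}+\gamma Z^{(w)}$. The function $\chi$ is increasing and $1$-Lipschitz, and $\chi((1-\gamma)x)\le\chi(x)+2\gamma$. Hence

$$\chi(v_{ik}^{w+1})-\chi(v_{ik}^w)\le2\gamma+\gamma\,v_{ik}(Z^{(w)})_+.$$

Total variation equals twice the upward variation, plus the initial value, minus the final value. By (6),

$$\mathcal V\le4\gamma NnK+2\gamma\sum_wP_0(Z^{(w)})+P_0(X_0)+nK\log(1+2\|X_m\|).$$

Telescoping the definition of $J$ gives

$$\gamma\sum_wP_0(Z^{(w)})\le J/\beta+P_0(X_m)+\gamma\sum_{w<N}P_0(X^{(w)}).$$

The last term has expectation $\rho\sum_{t<m}\mathbb EP_0(X_t)$. Since $0\le f\le\Phi$, Lemma 2 and (6) give $\mathbb EP_0(X_t)\le2K\Phi(X_0)$ for every $t$. The claim follows from $\mathbb EJ\le3\Delta$ and $\gamma\mathbb EN=m\rho\le4.25$. $\square$

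**Theorem 1 (Dense).** *A point $W$ with $\mathbb EF(W)-F^*\le n\epsilon$ can be computed at cost*

$$\tilde O\big(ndK+\sqrt{ndK(d+K)\kappa}\big).$$

*Proof.* Run Algorithm 2 from $W=0$ with $\nu=0$ and $T=\max\{2,\lceil(M\mu)^{-1/2}\rceil\}$. Then $\alpha=T^2\mu\ge1/M$.

**One round.** Put $E=\Theta(W)$. Since $T(W-C)=W-(1-\tau)V$, inequality (2) gives

$$E\le f(W)+\mu\|W\|^2+\mu\|V\|^2\le6n\Gamma+4\Psi.\tag{7}$$

Starting at $W$, run one epoch on each function

$$\Phi_j=\Theta+\frac{2^{-j}}KP_0,\qquad j=0,\dots,q-1,\qquad q=\lceil\log_2(600T^2\Gamma/\epsilon)\rceil.$$

Each epoch starts at the previous output. Let $\varepsilon_j$ be the value of $\Phi_j-\min\Theta$ after $j$ epochs.

By (6), $\Theta\le\Phi_{j+1}\le\Phi_j\le(1+2^{-j})\Theta$. Thus $\varepsilon_0\le2E$. Conditionally on the start of the round, Lemma 2 gives

$$\mathbb E\varepsilon_{j+1}\le\tfrac18\mathbb E\varepsilon_j+2^{-j}E.$$

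Induction yields $\mathbb E\varepsilon_j\le3\cdot2^{-j}E$. In particular, $\mathbb E\xi\le3\cdot2^{-q}E$.

**Convergence.** Substituting this bound and (7) into Lemma 3 gives

$$\mathbb E\Psi^+\le(1-\tau/4)\Psi+\tau n\epsilon/8.$$

Initially $\Psi\le n\Gamma$. Hence $\mathbb E\Psi=O(n\Gamma)$ throughout, and $\lceil4T\log(2\Gamma/\epsilon)\rceil$ rounds suffice.

**Cost.** Within a round, each epoch has $\mathbb E\Delta/\beta\le3KE$ and $\mathbb E\Phi_j(X_0)\le4E$. By (7), $\mathbb EE=O(n\Gamma)$.

We also have $\|X_m\|\le\|W\|+\|V\|+\sqrt{2\Theta(X_m)/\mu}$, so $\mathbb E\|X_m\|^2=O(\kappa\Gamma)$. Lemma 4 and Jensen's inequality show that each epoch costs $\tilde O(ndK)$.

There are $\tilde O(T)$ epochs. The result follows from $T=O(1+\sqrt{\kappa/(nM)})$ and $dK/M\le d+K$. $\square$

### 4.2 Sparse Case

Here we take $\gamma=1/K$ and $P(X)=\frac\beta2\|A(X-C)\|^2$. At a move,

$$J_t=\frac{\beta(1-\gamma)}{2\gamma}\|A(X_{t+1}-X_t)\|^2.$$

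Suppose that $\alpha\ge1/K$ and $0<\beta\le\alpha$. Then $m=O(nK)$. By Propositions 1 and 3 and Lemma 2, an epoch costs

$$\tilde O\big(s(nK+\Delta/\beta)\big).\tag{8}$$

Lemma 3 controls the sum of the squared distances $R^2$. We therefore need a cost bound in terms of $R^2$ rather than the initial gap.

**Lemma 5.** *Let $0<\nu\le\mu$ and $T^2\ge1/(K\mu)$. A round of Algorithm 2 with $\mathbb E\xi\le R^2/(64T)$ can be performed at cost $\tilde O(s(nK+R^2/(T^2\nu)))$.*

*Proof.* For $\theta\ge1$, define

$$\Phi_\theta(X)=\Theta(X)+\frac{(\theta-1)T^2}2\|X-\bar W\|_\nu^2.$$

Up to an additive constant, this has the form (3), with a shifted center, $\alpha=\theta T^2\mu$ and $\beta=\theta T^2\nu$. Evaluating it at $\arg\min\Theta$ shows that

$$0\le\min\Phi_\theta-\min\Theta\le\theta R^2/2.$$

Start at $\bar W$ with $\theta=2^{\lceil\log_2(nK)\rceil}$. While $\theta>1$, run an epoch and halve $\theta$.

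We claim that the input of each epoch satisfies $\mathbb E\Phi_\theta(X_0)-\min\Theta\le2\theta R^2$. Initially, smoothness of $f$ bounds the left side by $(nK+1)R^2/2$. After an epoch, Lemma 2 bounds it by $\theta R^2/2+\theta R^2/4$. Since $\Phi_{\theta/2}\le\Phi_\theta$, the claim is preserved.

Finish with $\lceil\log_8(128T)\rceil$ epochs at $\theta=1$. They reduce the expected gap from at most $2R^2$ to at most $R^2/(64T)$. Every epoch has $\mathbb E\Delta/\beta\le2R^2/(T^2\nu)$, so (8) gives the cost. $\square$

**Theorem 2 (Sparse).** *For every integer $T\ge\max\{2,\sqrt{\kappa/(nK)}\}$, a point $W$ with $\mathbb EF(W)-F^*\le n\epsilon$ can be computed at cost*

$$\tilde O\big(snK(T+S^2/T^2)\big).$$

*Here $\tilde O$ also hides logarithms of $T$.*

*Proof.* Put $W_0=0$ and $\nu_j=2^{-j}\mu$. Stage $j$ runs $6T$ rounds of Algorithm 2 from $W_j$, using $\nu_j$ and Lemma 5. Its output is $W_{j+1}$.

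Let $\Delta_j=F_{\nu_j}(W_j)-\min F_{\nu_j}$. By strong convexity, the stage starts with $\Psi\le2\Delta_j$. Lemmas 3 and 5 give

$$\mathbb E\Psi^+\le(1-\tau/2)\Psi-R^2/16.$$

Conditionally on $W_j$, the stage therefore ends with expected gap at most $2e^{-3}\Delta_j\le\Delta_j/8$. Also $\mathbb E\sum R^2\le32\Delta_j$, where the sum is over its rounds. Its cost is

$$\tilde O\big(s(nKT+\Delta_j/(T^2\nu_j))\big).\tag{9}$$

Put $\varepsilon_j=F_{\nu_j}(W_j)-F^*\ge\Delta_j$. Since $\min F_\nu\le F^*+\nu nKS^2/2$,

$$\mathbb E\varepsilon_{j+1}\le\tfrac18\mathbb E\varepsilon_j+\tfrac12\nu_jnKS^2.$$

Starting from $\varepsilon_0\le n\Gamma$, induction gives

$$\mathbb E\varepsilon_j\le\nu_j(\kappa\Gamma+2nKS^2).\tag{10}$$

As $\kappa/T^2\le nK$, the expectation of (9) is $\tilde O(snK(T+S^2/T^2))$.

Finally, (2) and $\|A\|_{\rm op}^2\le n$ bound the right side of (10) by $5n^2\Gamma2^{-j}$. Since $F\le F_{\nu_j}$, it suffices to run $\lceil\log_2(5n\Gamma/\epsilon)\rceil$ stages. $\square$

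### 4.3 Overall Complexity

**Corollary 1.** *With probability at least $1-\delta$, an $\epsilon$-solution of (1) can be found within either of the times*

$$\tilde O\big(ndK+\sqrt{ndK(d+K)\kappa}\big),\qquad\tilde O\big(snK(1+S^{2/3})+s\sqrt{nK\kappa}\big).$$

*The algorithms do not need to know $S$.*

*Proof.* Run the relevant method with accuracy $\epsilon/(8(1+\kappa))$ and total coupling error at most $1/8$. Abort after eight times its cost bound. By Markov's inequality, with probability at least $5/8$ it finishes with gap at most $n\epsilon/(1+\kappa)$.

By smoothness, such an output passes the test $\|\nabla F(W)\|^2\le2\mu n\epsilon$. By strong convexity, every output that passes is an $\epsilon$-solution. It therefore suffices to make $\lceil\log_2(1/\delta)\rceil$ independent attempts.

In the sparse case, start with the smallest admissible $T$ and double it after each batch of attempts. Allow time $\tilde O(snKT)$ per attempt. This budget is sufficient once $T\ge S^{2/3}$. $\square$

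The bounds compare as follows, with logarithms omitted.

| Method | Time |
|---|---|
| Accelerated SDCA, Katyusha [2, 3] | $snK+sK\sqrt{n\kappa}$ |
| Theorem 1 | $ndK+dK\sqrt{n\kappa/\min\{d,K\}}$ |
| Theorem 2 | $snK(1+S^{2/3})+s\sqrt{nK\kappa}$ |

**The additive term.** Put $\sigma=\|A\|_{\rm op}^2\le n$. By (2), $S^2\le2\sigma\Gamma\kappa/(nK)$. The term $S^{2/3}$ thus grows at most as $\kappa^{1/3}$. Young's inequality also gives the sparse bound

$$\tilde O\big(snK(1+\sigma)+s\sqrt{nK\kappa}\big).$$

The sparse method improves on [2, 3] when $1+S^{2/3}$ is smaller than $\sqrt{\kappa/n}$ by more than logarithmic factors. The dense bound needs no condition on $S$.

**Fast matrix multiplication.** The table uses classical arithmetic. On dense data, mini-batch Katyusha combined with asymptotically fast matrix multiplication can beat Theorem 1. Theorem 2 can use such multiplication too.

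Suppose that multiplying $A$ or $A^\top$ by a $K$-column matrix takes time $snK'$, where $1\le K'\le K$ and $snK'\ge K(n+d)$. Take $\nu_j=2^{-j}\mu K'/K$ and $T^2\ge\kappa/(nK')$. Each epoch then has $m=O(nK')$ steps and preprocessing time $\tilde O(snK')$. In (10), $\kappa\Gamma$ becomes $\kappa\Gamma K/K'$. The same proof gives time

$$\tilde O\big(snK(1+S^{2/3})+s\sqrt{nK'\kappa}\big).$$

## 5 Conclusion

Class sampling can be combined with accelerated variance reduction for the exact softmax objective. It lowers the condition number term by $\sqrt{\min\{d,K\}}$ for dense data. For sparse data it lowers that term by $\sqrt K$, with $\tilde O(S^{2/3})$ additional passes.

We do not prove a matching lower bound, and we do not know whether those additional passes are necessary. The samplers use $\tilde O(ndK)$ and $\tilde O(K(n+d))$ memory, respectively. We have not analyzed finite precision or run experiments.

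## Appendix

### A Proof of Lemma 2

Let $U=\arg\min\Phi$ and $\psi(X)=\frac\alpha2\|X-C\|^2$. Since $\nabla\Phi(U)=0$,

$$\Delta=D_f(X_0,U)+D_P(X_0,U)+\tfrac\alpha2\|X_0-U\|^2.$$

Condition on the history before step $t$. Write $X,Y,Z$ for the current iterates and $Z^+$ for $Z_{t+1}$.

The estimator $g=\nabla(f+P)(X_0)+\Xi_t$ has mean $\bar g=\nabla f(Y)+\nabla P(Z)$, by Lemma 1. Put

$$D=D_f(U,Y)+D_P(U,Z)+\tfrac{1-\gamma}\gamma D_f(X,Y).$$

**Variance.** The matrix $\Xi_t$ is a sum of three terms. Using Lemma 1 for the first,

$$\tfrac13\mathbb E\|\Xi_t\|^2\le8n\sum_iH^2(p_i(X),p_i(X_0))+\frac n\gamma\sum_i\|p_i(Y)-p_i(X)\|^2+nK\sum_{i,j}\|\nabla P_{ij}(Z)-\nabla P_{ij}(X_0)\|^2.$$

We bound the three sums separately.

* By the triangle inequality through $Y$ and $U$, the first is at most $3[D_f(X,Y)+D_f(U,Y)+D_f(X_0,U)]$.
* By Pinsker's inequality, the second is at most $2D_f(X,Y)$.
* By the triangle inequality through $U$ and smoothness, the third is at most $4\beta[D_P(U,Z)+D_P(X_0,U)]$.

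Since $72+6/\gamma\le84(1-\gamma)/\gamma$, we obtain

$$\mathbb E\|g-\bar g\|^2\le\mathbb E\|\Xi_t\|^2\le84L(D+\Delta).\tag{11}$$

**One step.** Let $\tilde X=(1-\gamma)X+\gamma Z^+=Y+\gamma(Z^+-Z)$. Smoothness and the definition of the Bregman divergence give

$$f(\tilde X)\le(1-\gamma)[f(X)-D_f(X,Y)]+\gamma[f(U)-D_f(U,Y)+\langle\nabla f(Y),Z^+-U\rangle]+\tfrac{n\gamma^2}2\|Z^+-Z\|^2$$

and

$$P(Z^+)\le P(U)-D_P(U,Z)+\langle\nabla P(Z),Z^+-U\rangle+\tfrac{nK\beta}2\|Z^+-Z\|^2.$$

Using the definition of $J_t$ and convexity of $\psi$, we deduce

$$\Phi(\tilde X)+J_t\le(1-\gamma)\Phi(X)+\gamma\Big[(f+P)(U)-D+\langle\bar g,Z^+-U\rangle+\psi(Z^+)+\tfrac L2\|Z^+-Z\|^2\Big].\tag{12}$$

The update can be written as $Z^+=(1-\rho)Z+\rho(C-g/\alpha)$. Thus $Z^+$ minimizes the $\alpha$-strongly convex function $\rho(\langle g,\cdot\rangle+\psi)+\frac{(1-\rho)\alpha}2\|\cdot-Z\|^2$. It follows that

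$$\rho[\langle g,Z^+-U\rangle+\psi(Z^+)-\psi(U)]\le\tfrac{(1-\rho)\alpha}2\big(\|Z-U\|^2-\|Z^+-Z\|^2\big)-\tfrac\alpha2\|Z^+-U\|^2.\tag{13}$$

Define $\mathcal E_t=\Phi(X_t)-\Phi(U)+\frac\alpha2\|Z_t-U\|^2$, and let $I_t$ indicate a move. Multiply (12) by $\rho/\gamma$ and apply (13). Since $(1-\rho)\alpha-\rho L\ge\alpha/2$, averaging over the move gives

$$\mathbb E_{I_t}[\mathcal E_{t+1}+I_tJ_t]\le(1-\rho)\mathcal E_t-\rho D+\rho\langle\bar g-g,Z^+-U\rangle-\tfrac\alpha4\|Z^+-Z\|^2.$$

Split $Z^+-U$ as $(Z-U)+(Z^+-Z)$. The first part contributes zero in expectation. By Young's inequality, the second part and the final quadratic term together contribute at most $\rho^2\|g-\bar g\|^2/\alpha$.

Now (11) and $84L\rho/\alpha\le1/16$ yield

$$\mathbb E[\mathcal E_{t+1}+I_tJ_t]\le(1-\rho)\mathcal E_t+\rho\Delta/16.\tag{14}$$

Since $\mathcal E_0\le2\Delta$, we have $\mathbb E\mathcal E_t\le2\Delta$ for every $t$. Also,

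$$\mathbb E\mathcal E_m\le(2e^{-4}+1/16)\Delta\le\Delta/8.$$

Summing (14) gives $\mathbb EJ\le2\Delta+m\rho\Delta/16\le3\Delta$. $\square$

### B Proof of Lemma 3

All norms in this proof are $\|\cdot\|_\nu$. Define

$$\varphi(Z)=f((1-\tau)W+\tau Z)+\tfrac\tau2\|Z\|^2+\tfrac{1-\tau}2\|Z-V\|^2.$$

This function is $1$-strongly convex, and it equals $\Theta((1-\tau)W+\tau Z)$ up to a constant. Let $Z^*$ be its minimizer, and let $V^+$ be the next value of $V$.

Since $W^+=(1-\tau)W+\tau V^+$, we have

$$R=\|V-Z^*\|,\qquad\tfrac12\|V^+-Z^*\|^2\le\varphi(V^+)-\varphi(Z^*)=\xi.$$

Convexity of $\|\cdot\|^2$ gives

$$F_\nu(W^+)+\tfrac{1-\tau}2\|V^+-V\|^2\le\varphi(V^+)+\tfrac{1-\tau}2\|W\|^2.$$

Strong convexity of $\varphi$ gives

$$\varphi(V^+)\le\xi+\varphi(X_\nu)-\tfrac12\|Z^*-X_\nu\|^2.$$

Convexity of $f$ gives

$$\varphi(X_\nu)+\tfrac{1-\tau}2\|W\|^2\le F_\nu(X_\nu)+(1-\tau)\Psi.$$

Combine these three inequalities, using $\tau\le\frac12$ and $\|V^+-V\|^2\ge R^2/2-2\xi$. We obtain

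$$F_\nu(W^+)-F_\nu(X_\nu)+\tfrac12\|Z^*-X_\nu\|^2\le(1-\tau)\Psi-R^2/8+\tfrac32\xi.$$

Young's inequality gives

$$\tfrac12\|V^+-X_\nu\|^2\le(1+\tau/2)\tfrac12\|Z^*-X_\nu\|^2+(1+2T)\xi.$$

Since $F_\nu(W^+)\ge F_\nu(X_\nu)$ and $T\ge2$, we conclude that

$$\Psi^+\le(1+\tau/2)\big[(1-\tau)\Psi-R^2/8+\tfrac32\xi\big]+(1+2T)\xi\le(1-\tau/2)\Psi-R^2/8+4T\xi.\qquad\square$$
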